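# Leverage Points Cost Polynomial-Time Regression Nearly a Factor of the Dimension, if Cliques Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted signed-rank methods handle leverage points by weighting the covariates and then solving one $L_1$-type problem. We determine how much protection this, or any other polynomial-time method, can guarantee. Call an $n\times d$ design $\delta$-balanced if no $\delta n$ rows carry more than a ninth of the $L_1$ norm of any linear predictor. On such a design, the signed-rank estimator recovers an error-free model despite $\delta n$ outlying responses. Weights found by exhaustive search extend this to $\delta n/2$ leverage outliers, and weights found in polynomial time extend it to $\delta n/(32d)$. Our main result is that this loss is essentially unavoidable. It assumes a hardness hypothesis for cliques that follows from the randomized exponential time hypothesis. Under it, for every $\gamma>0$, no polynomial-time procedure can guarantee correct variable selection with $\delta nd^{-1+\gamma}$ leverage outliers. This holds for sparse coefficients and arbitrarily large polynomial sample sizes. The hard designs have a constant $\delta$, which depends on the exponent of the running time but not on $d$.

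**Keywords** Breakdown • Exact fit • Leverage weights • Signed-rank norm • Null space property • Lossless condenser

## 1 Introduction

A regression method for large data sets should resist outlying responses, resist outlying covariates, and be cheap to compute. Abebe and Bindele (2016) pursue all three aims with their weighted signed-rank Lasso. Signed ranks deal with the responses, weights deal with leverage, and the fit is computed from a weighted $L_1$ problem. Their simulations show protection against a moderate share of leverage points. We ask how large that share can be made by a better choice of weights, or by any other computable method.

It has long been known that the breakdown point of estimators with Mallows-type weights decreases with the dimension (Maronna et al. 1979). Several high-breakdown alternatives are NP-hard to evaluate (Bernholt 2006). These are facts about particular estimators, and better ones exist in special cases. A constant share of leverage outliers can be handled in polynomial time when the covariance of the design is known (Pensia et al. 2020). The same is true when its moment bounds have sum-of-squares certificates (Klivans et al. 2018; Bakshi and Prasad 2021). Neither condition is needed for response outliers. There it is enough that no small set of rows dominates a linear predictor (He et al. 1990; Ellis and Morgenthaler 1992; Mizera and Müller 1999).

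We show that under this last condition the two kinds of outlier are statistically equivalent up to a factor of two. Computationally, under a standard hypothesis, they differ by a factor $d^{1-o(1)}$. The whole difficulty lies in finding the weights.

Three lines of earlier lower bounds are closest to ours.

- For Gaussian designs there is average-case evidence of hardness (Diakonikolas et al. 2019; Brennan and Bresler 2020; Adil et al. 2026). It applies when the sample size is subquadratic in the dimension or the sparsity.
- Robust subspace recovery (Hardt and Moitra 2013), finding sparse vectors in subspaces (Bhattiprolu et al. 2025) and bounded distance decoding (Kudria and Luo 2026) are hard in the worst case. These results do not supply a well-behaved clean design. Bhattiprolu et al. single out analytic notions of sparsity, as opposed to counts of nonzero entries, as a challenge for existing methods.
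- Among analytic quantities, the null space constant is hard to compute exactly (Tillmann and Pfetsch 2014). Restricted isometry constants (Weed 2018) and the $L_1\to L_2$ distortion of a subspace (Bhattiprolu 2026) are hard to approximate. These results concern the evaluation of a given matrix rather than estimation.

To our knowledge, no earlier result separates leverage outliers from response outliers at all polynomial sample sizes, or identifies the size of the gap.

Consider the linear model

$$y_i=x_i'\beta_0+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$

where the $n\times d$ design $X$ has rank $d$. We observe $(\tilde X,\tilde y)$, in which some unknown observations have been replaced. They are *response outliers* if only $y_i$ may be changed, and *leverage outliers* if the pair $(x_i,y_i)$ may be changed.

Throughout, $\|z\|=\sum_i|z_i|$. The signed-rank norm is

$$\|z\|_\varphi=\sum_{i=1}^n\varphi_i|z|_{(i)},\qquad \varphi_1\le\dots\le\varphi_n,\qquad \frac{i}{n+1}\le\varphi_i\le1,$$

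where $|z|_{(i)}$ is the $i$th smallest absolute entry. The scores are rational and computable in polynomial time. Wilcoxon scores and sign scores are included. For a diagonal matrix $W$ of nonnegative weights, let

$$\hat\beta_W\in\operatorname*{Argmin}_\beta\|W(\tilde y-\tilde X\beta)\|_\varphi. \tag{2}$$

We weight the residuals before ranking them, which makes (2) convex. For sign scores this is the dispersion function of Abebe and Bindele.

An estimator *withstands* $m$ outliers if, when $\varepsilon=0$, it returns $\beta_0$ after any replacement of at most $m$ observations. For (2), every minimizer must equal $\beta_0$. This is the exact fit property.

## 2 Main Results

We use two conditions on the clean design.

$(I_1)$ For every $\theta\in\mathbb R^d$ and every set $T$ of at most $\delta n$ rows, $\sum_{i\in T}|x_i'\theta|\le\frac19\|X\theta\|$. We then call $X$ *$\delta$-balanced*.

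$(I_2)$ For every $\theta\in\mathbb R^d$,

$$\Big(\frac1n\sum_i|x_i'\theta|^r\Big)^{1/r}\le\kappa\Big(\frac1n\sum_i|x_i'\theta|^{r/2}\Big)^{2/r}.$$

For $r=4$, condition $(I_2)$ is a bound on kurtosis. For $1<r\le2$, Hölder's inequality shows that it implies $(I_1)$ with any $\delta\le(9\kappa)^{-r/(r-1)}$. It is a quantitative form of the assumption of Abebe and Bindele that the covariates have some moment of order $r>1$.

The lower bounds rest on one hypothesis.

$(H)$ For every $C$ there is an $M$ such that no randomized algorithm decides, in time $O(q^C)$ and with error probability at most $1/3$, whether a graph on $q$ vertices has a clique of size $M$.

This is a randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomized exponential time hypothesis by the standard reduction (see Chen et al. 2006). Algorithms receive rational data, and $L$ denotes the length of the input.

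### 2.1 What Weights Can Achieve

**Theorem 1.** *Let $X$ satisfy $(I_1)$, with $\delta$ known.*

*(a) With at most $\delta n$ response outliers, the estimator (2) with $W=I$ satisfies*

$$\|X(\hat\beta_W-\beta_0)\|\le25\|\varepsilon\|. \tag{3}$$

*(b) There are weights in $\{0,1\}$, determined by $\tilde X$ and $\delta$ alone, for which (3) holds with at most $\delta n/2$ leverage outliers.*

*(c) There are weights, computable in polynomial time from $\tilde X$ and $\delta$, for which (2) withstands $\delta n/(32d)$ leverage outliers.*

Theorem 1 adapts known ideas, credited in Sections 1 and 3, and serves as the benchmark for what follows.

### 2.2 What Can Be Computed

**Theorem 2.** *Assume $(H)$. Fix $0<\gamma<1$, $C\ge1$ and an integer $\omega\ge20$. There are constants $r\in(1,2)$, $\kappa$ and $\delta>0$ for which no randomized algorithm with running time $O(L^C)$ solves the following problem, with probability at least $2/3$, on all instances with $d$ sufficiently large.*

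- *The clean sample has size $n=d^\omega$, has $\varepsilon=0$, and satisfies $(I_1)$ and $(I_2)$.*
- *The vector $\beta_0\in\{0,1\}^d$ has at most $d^\gamma$ nonzero entries.*
- *The observed sample contains at most $nd^{-1+\gamma}$ leverage outliers.*
- *The algorithm must return the support of $\beta_0$.*

Applying the theorem with $\gamma/2$ in place of $\gamma$ shows that Theorem 1(c) has the best possible exponent.

**Corollary 1.** *Under $(H)$, for every $\gamma>0$, no polynomial-time estimator, even given $\delta$, withstands $\delta nd^{-1+\gamma}$ leverage outliers for all $\delta$ and all $\delta$-balanced designs.*

*Remark 1.* No form is imposed on the algorithm. It may use any weights, scores, penalty or tuning rule, and it need not be equivariant. On the same designs, one linear program handles a constant share of response outliers. One weighted linear program handles a constant share of leverage outliers, once the weights are supplied.

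*Remark 2.* The restriction to error-free data makes the lower bound stronger, since a guarantee like (3) with any finite constant implies exact fit. So does boundedness of an estimator that is regression and scale equivariant. Indeed, with $u=\tilde y-\tilde X\beta_0$, such an estimator satisfies $\hat\beta(\tilde X,\tilde X\beta_0+su)=\beta_0+s\hat\beta(\tilde X,u)$ for all $s>0$.

The construction has two further consequences. The first concerns moments. For $r>1$, Theorem 1(a) handles a constant share of response outliers under $(I_2)$. For $r<1$ even response outliers are hard, on a class of designs that does not depend on the running time.

**Theorem 3.** *Assume $(H)$. For every $r\in[1/2,1)$ there is a $\kappa$ with the following property. For all $\gamma\in(0,1)$ and integers $\omega\ge20$, no randomized polynomial-time algorithm solves the problem of Theorem 2 when $(I_1)$ is dropped and all outliers are response outliers.*

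The second concerns design diagnostics. Let $m^*(X)$ be the smallest number of response outliers that (2), with $W=I$, fails to withstand.

**Theorem 4.** *Under $(H)$, for every $\gamma\in(0,1)$, no randomized polynomial-time algorithm returns, for every $X$ and with probability at least $2/3$, a number between $m^*(X)$ and $d^{1-\gamma}m^*(X)$.*

The proofs are in the Appendix. Their core is a subspace, built from a graph, in which a unique clique appears as a very sparse vector. Modulo that vector, every element of the subspace has almost all of its $L_1$ norm on small entries. Heavy-tailed random combinations of the coordinates then turn the subspace into a regression sample.

## 3 Some Practical Considerations

### 3.1 Choice of Weights

For Theorem 1(b), search for a set $I$ of at least $(1-\delta/2)n$ rows such that

$$\sum_{i\in T}|\tilde x_i'\theta|\le\frac18\sum_{i\in I}|\tilde x_i'\theta|\qquad\text{for all }\theta\text{ and all }T\subset I\text{ with }|T|\le\delta n/2. \tag{4}$$

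Give weight one to the rows in $I$ and weight zero to the rest. This is an affine invariant version of the covariate filtering of Pensia et al. (2020). The search is finite but takes exponential time.

### 3.2 Computational Algorithm

The estimator of Theorem 1(c) is obtained as follows.

1. Start with all weights equal to one.
2. While some diagonal entry $h_{ii}$ of the hat matrix of $W\tilde X$ exceeds $4d/(\delta n)$, halve the weight of row $i$.
3. Solve (2).

Step 2 follows the reweighting idea of Cohen et al. (2015) and is related to the radial isotropic position used by Hardt and Moitra (2013). Step 3 is a linear program of polynomial size, because $\|z\|_\varphi$ is a nonnegative combination of the sums of the $k$ largest $|z_i|$.

## 4 Discussion

Under $(H)$, weighting the covariates and solving one signed-rank problem is optimal among polynomial-time methods on balanced designs, up to a factor $d^{o(1)}$. A substantially better guarantee must use more about the design than balance.

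The main limitation is that $r$ and $\delta$ in Theorem 2 depend on $C$. The hard designs are heavy-tailed, and $r$ approaches one as $C$ grows. We have not proved superpolynomial hardness for one fixed $r>1$. In particular, our results do not settle the case of bounded kurtosis without a sum-of-squares certificate.

## Appendix

We first give six lemmas and then prove the theorems.

### Lemmas

**Lemma 1.** *Let $Z$ have $n$ rows and let $|T|\le n/2$. Suppose that $\sum_{i\in T}|(Z\theta)_i|\le\frac18\|Z\theta\|$ for all $\theta$. Let $z=Z\beta_0+u+\varepsilon$, where $u$ vanishes off $T$ and $\varepsilon$ vanishes on $T$. Then every minimizer $\hat\beta$ of $\|z-Z\beta\|_\varphi$ satisfies $\|Z(\hat\beta-\beta_0)\|\le22\|\varepsilon\|$.*

*Proof.* Put $h=Z(\hat\beta-\beta_0)$. The norm $\|\cdot\|_\varphi$ is the maximum over all assignments of scores to coordinates. Assign the top $|T|$ scores to $T$. The other scores average at least $1/4$, so

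$$\|u-h_{T^c}\|_\varphi\ge\|u\|_\varphi+\tfrac14\|h_{T^c}\|.$$

Since $\|\cdot\|_\varphi\le\|\cdot\|$, minimality gives

$$\|u\|_\varphi+\|\varepsilon\|\ge\|u+\varepsilon-h\|_\varphi\ge\|u\|_\varphi+\tfrac14\|h_{T^c}\|-\|h_T\|-\|\varepsilon\|.$$

Hence $\frac3{32}\|h\|\le2\|\varepsilon\|$. ∎

**Notation for the reduction.** Fix integers $a\ge14$ and $M\ge a+2$, and put $b=M-a$. Let $q=2^\ell$ be large in terms of all fixed parameters. Set

$$\eta=q^{-1/(4M^2)},\qquad\zeta=q^{-1/(5M^2)},\qquad K=q^{a-8},\qquad\pi=q^{10-a}.$$

Let $G=(\mathbb F_2^\ell)^M$, whose elements consist of $M$ blocks. An *instance* specifies, for each pair $c\subset\{1,\dots,M\}$, the allowed values of the two blocks in $c$. A *solution* is an element of $G$ that is allowed by every pair. Let $G_c$ be the subspace on which both blocks in $c$ vanish.

A *measure* is a real function on a finite set, and its *atoms* are the points where it is nonzero. If $\mu$ is a measure on a quotient $G/U'$, then $\mu/U$ is the measure on $G/(U'+U)$ obtained by summing over cosets of $U$. Thus $\|\mu/U\|\le\|\mu\|$. Define

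$$\rho_U(\mu)=\sum_F\Big(\sum_{g\in F}|\mu(g)|-\max_{g\in F}|\mu(g)|\Big),$$

where $F$ runs over the cosets of $U$ in $G/U'$. Then $\|\mu/U\|\ge\|\mu\|-2\rho_U(\mu)$.

We use the lossless condenser of Guruswami et al. (2009), in the linear form given by Cheraghchi (2009, Theorem 9).

> Fix $\theta>0$. For $k\le m$ and $\eta>0$ there are $2^D$ explicit linear maps $h_j:\mathbb F_2^m\to\mathbb F_2^{m'}$ with $D\le(1+1/\theta)(\log_2(mk/\eta)+O(1))$ and $m'\le D+(1+\theta)k$. For every set $A$ with $|A|\le2^k$, the average of $|h_j(A)|$ over $j$ is at least $(1-\eta)|A|$.

**Lemma 2.** *One can construct, in time polynomial in $q$, subspaces $U_j\subset G$ of size $q$, indexed by a set $J$ with $R:=|J|\le q^{1/M}$. The set $J$ is partitioned into classes $J_c$ of equal size, and $U_j\subset G_c$ for $j\in J_c$. They have the following properties, where $U_S=\sum_{j\in S}U_j$ for a tuple $S$.*

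*Let $h\ge1$ and $|S|+h\le b+2$. Draw $j_1,\dots,j_h$ independently and uniformly, all from $J$ or all from one class, and put $U=U_{j_1}+\dots+U_{j_h}$.*

*(i) $P(U_{j_1}\cap U_S\ne0)\le2\eta$.*

*(ii) If $\mu$ is a measure on $G/U_S$ with at most $q^{a-6}$ atoms, then*

$$E\rho_U(\mu)\le h\eta\|\mu\|\qquad\text{and}\qquad E\|\mu/U\|\ge(1-2h\eta)\|\mu\|.$$

*Proof.* Apply the condenser to each $G_c$, with $m=(M-2)\ell$, $k=(M-5)\ell$ and $\theta=1/M$. For large $\ell$ we have $D\le\ell/(3M)$. Hence $R=\binom M22^D\le q^{1/M}$ and $m'\le m-\ell$. Choose $U_j$ of dimension $\ell$ in the kernel of $h_j$.

Let $A\subset G$ have $|A|\le q^{-5}|G|=2^k$. Splitting $A$ along cosets of $G_c$ shows that it meets, on average over $j\in J_c$, at least $(1-\eta)|A|$ cosets of $U_j$.

For (i), take $A=U_S$. This set meets at most $|A|/2$ cosets whenever $U_j\cap U_S\ne0$.

Next let $A\subset G/U'$ have $|A|\le q^{-5}|G/U'|$. A coset of $U'+U_j$ contains at most $|U'|$ cosets of $U_j$. Applying the bound to the preimage of $A$ therefore shows that the image of $A$ in $G/(U'+U_j)$ has average size at least $(1-\eta)|A|$.

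A quotient by at most $b+1$ of the subspaces has size at least $q^{a-1}$. So if $A\subset G/U_S$ and $|A|\le q^{a-6}$, we may iterate $h$ times to get $E|A/U|\ge(1-h\eta)|A|$. Finally, with $A_s=\{|\mu|>s\}$,

$$\rho_U(\mu)=\int_0^\infty\big(|A_s|-|A_s/U|\big)\,ds.$$

This proves (ii). ∎

Call a tuple $S$ *free* if $|U_S|=q^{|S|}$, and write $Si$ for $S$ followed by $i$. The next lemma assembles sparse measures that nearly agree on their common quotients.

**Lemma 3.** *Let $S$ be free, with $|S|\le b-1$. For each $i\in J$, let $\nu_i$ be a measure on $G/U_{Si}$ with at most $K$ atoms, and let $\nu_i=0$ unless $Si$ is free. With indices uniform on $J$, put*

$$m=E_i\|\nu_i\|,\qquad\Delta=E_{i,j}\|\nu_i/U_j-\nu_j/U_i\|.$$

*Then some measure $\nu$ on $G/U_S$ with at most $K$ atoms satisfies*

$$E_k\|\nu/U_k-\nu_k\|\le40(\Delta+\eta m).$$

*Proof.* Work in $G/U_S$. Call a coset of $U_i$ an *$i$-line*, so that $\nu_i$ assigns masses to $i$-lines. "Heaviest" refers to absolute mass, with ties broken by a fixed order.

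If $Sij$ is not free, put $\nu^{ij}=0$. Otherwise, in each coset of $U_i+U_j$, the heaviest $i$-line and the heaviest $j$-line meet in one point. Let $\nu^{ij}$ place the mass of that $i$-line at that point. Then $\nu^{ij}$ has at most $K$ atoms and $\|\nu^{ij}\|\le\|\nu_i\|$.

We bound $E_{i,j,k}\|\nu^{ij}/U_k-\nu_k\|$. The integrand is at most $\|\nu_i\|+\|\nu_k\|$. By Lemma 2(i), the triples with $Sijk$ not free contribute at most $8\eta m$.

Suppose that $Sijk$ is free, and fix a coset $F$ of $U_i+U_j+U_k$. Let $L_i,L_j,L_k$ be the heaviest lines of the three types in $F$, with masses $c_i,c_j,c_k$. Let $\rho_i,\rho_j,\rho_k$ be the remaining absolute masses in $F$. Let $D_F$ be $\rho_i+\rho_j+\rho_k$ plus the parts within $F$ of $\|\nu_i/U_j-\nu_j/U_i\|$ and of its analogues for the other two pairs.

If $L_i$ and $L_j$ meet, they lie in one coset of $U_i+U_j$, and $|c_i-c_j|\le D_F$. Otherwise they lie in different cosets, and $|c_i|+|c_j|\le D_F$. The other two pairs behave in the same way. There are two cases.

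*Some two of the lines are disjoint.* Then $|c_i|,|c_j|,|c_k|\le2D_F$. The error within $F$ is at most $|c_i|+|c_k|+\rho_i+\rho_k\le5D_F$.

*The lines meet pairwise.* Let $L_i\cap L_j=\{g\}$. Then $L_k$ contains points $g+u_i$ and $g+u_j$, with $u_i\in U_i$ and $u_j\in U_j$. So $u_i-u_j\in U_k$, and freeness forces $u_i=0$. Thus $g\in L_k$. The measure $\nu^{ij}$ has mass $c_i$ at $g$, and absolute mass at most $\rho_i$ elsewhere in $F$. The error within $F$ is at most $|c_i-c_k|+\rho_i+\rho_k\le2D_F$.

By Lemma 2(ii) with $h=2$, we have $E\sum_FD_F\le3\Delta+6\eta m$. The total average error is therefore at most $15\Delta+38\eta m$. Take $\nu=\nu^{ij}$ for the best pair $(i,j)$. ∎

**The subspace.** Given an instance, let $V$ consist of all families $v=(\mu_S)$ with the three properties below. Here $S$ runs over the free tuples in $J^b$, and $\mu_S$ is a measure on $G/U_S$.

1. $\mu_S$ does not depend on the order of $S$.
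2. $\mu_{S'i}/U_j=\mu_{S'j}/U_i$ whenever $S'ij\in J^{b+1}$ is free.
3. If $S\in J_c^b$, then $\mu_S$ vanishes on the cosets that the pair $c$ does not allow.

Property 3 makes sense because $U_S\subset G_c$. Let $t$ be the number of free tuples, so that $t\le R^b\le q$. Then $V\subset\mathbb R^N$, with $N=tq^a$. Let $V_0\subset V$ consist of the vectors whose coordinates sum to zero. We have

$$q^a/2\le\dim V_0\le\dim V\le N\le q^{a+1}. \tag{5}$$

To see the first inequality, use Lemma 2(i) to choose a free $S$ that does not lie within one class. Consider the measures $\mu$ on $G/U_S$ with $\mu/U_j=0$ whenever $Sj$ is free. They have total mass zero, and they form a space of dimension at least $q^a-Rq^{a-1}$. Placing such a $\mu$ at all reorderings of $S$, and zero elsewhere, gives an element of $V_0$.

A solution $g$ defines a vector in $V\cap\{0,1\}^N$ with exactly $t$ ones: take $\mu_S$ to be the unit mass at $g+U_S$.

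In Lemmas 4 and 5 the instance has at most one solution. We write $e$ for its vector, with $e=0$ if there is no solution, and $T$ for the support of $e$.

**Lemma 4.** *Let $v\in V$, and let $u$ be $v$ with its entries clipped to $[-\tau,\tau]$, where $\tau=\|v\|/K$. Then, for some real $\lambda$,*

$$v=\lambda e+z+u,\qquad\|z\|\le\zeta\|v\|. \tag{6}$$

*Proof.* Put $\mu_S=0$ when $S$ is not free. Scale so that $\|v\|=R^b$, which means $E_S\|\mu_S\|=1$ for $S$ uniform on $J^b$. Let $\psi(s)=\operatorname{sgn}(s)(|s|-\tau)_+$ and $\nu_S=\psi(\mu_S)$. The measures $\nu_S$ are the components of $v-u$, and each has at most $K$ atoms.

*Step 1: the large entries nearly agree.* Fix a free $S$. For each $j$, at most $K$ cosets of $U_j$ carry absolute $\mu_S$-mass greater than $\tau$. Let $A$ be the union of these cosets over all $j$. Then $|A|\le RKq\le q^{a-6}$.

On every other coset of $U_j$, both $\psi(\mu_S/U_j)$ and $\nu_S/U_j$ vanish. If a coset has entries $s_1,s_2,\dots$, with $s_1$ the heaviest, then

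$$\Big|\psi\Big(\sum_is_i\Big)-\sum_i\psi(s_i)\Big|\le2\sum_{i\ge2}|s_i|.$$

Lemma 2(ii) therefore gives

$$E_j\|\psi(\mu_S/U_j)-\nu_S/U_j\|\le2E_j\,\rho_{U_j}(\mu_S|_A)\le2\eta\|\mu_S\|. \tag{7}$$

For a family $(\nu_S)$ indexed by $J^h$, define

$$m_h=E_S\|\nu_S\|,\qquad\Delta_h=E_{S',i,j}\|\nu_{S'i}/U_j-\nu_{S'j}/U_i\|,$$

where $S'$ is uniform on $J^{h-1}$. We have $m_b\le1$. By property 2 and (7), the free tuples $S'ij$ contribute at most $4\eta$ to $\Delta_b$. By Lemma 2(i), so do the others. Hence $\Delta_b\le8\eta$.

*Step 2: they come from one measure on $G$.* Suppose that we have a family indexed by $J^h$, with $1\le h\le b$. Suppose also that it is invariant under reordering, vanishes at tuples that are not free, and has at most $K$ atoms in each member.

Define $\nu_S$ for free $S\in J^{h-1}$ by applying Lemma 3 to $(\nu_{Si})_i$, with the same choice for all reorderings of $S$. Put $\nu_S=0$ otherwise. The new family has the same three properties, and

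$$d_h:=E_{S,k}\|\nu_S/U_k-\nu_{Sk}\|\le40(\Delta_h+\eta m_h).$$

Lemma 2(ii), applied to $\nu_S$, gives $(1-2\eta)m_{h-1}\le m_h+d_h$.

For $h\ge2$, apply Lemma 2(ii) to $\nu_{S'i}/U_j-\nu_{S'j}/U_i$, where $S'\in J^{h-2}$. This measure has at most $2K$ atoms. Its image modulo $U_k$ differs from $\nu_{S'ki}/U_j-\nu_{S'kj}/U_i$ by at most $2d_h$ on average. Hence

$$(1-2\eta)\Delta_{h-1}\le\Delta_h+2d_h.$$

Downward induction gives $m_h=O_M(1)$ and $\Delta_h,d_h=O_M(\eta)$. At level zero we obtain a measure $\nu$ on $G$, with at most $K$ atoms, such that

$$E_{S\in J^b}\|\nu/U_S-\nu_S\|\le d_1+\dots+d_b=O_M(\eta). \tag{8}$$

*Step 3: this measure is concentrated on solutions.* Let $\nu^c$ be the restriction of $\nu$ to the points that the pair $c$ does not allow. For $S\in J_c^b$, property 3 shows that $\nu^c/U_S$ is a restriction of $\nu/U_S-\nu_S$. These tuples form a fraction $\binom M2^{-b}$ of $J^b$. By Lemma 2(ii) and (8),

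$$(1-2b\eta)\|\nu^c\|\le E_{S\in J_c^b}\|\nu^c/U_S\|=O_M(\eta).$$

Summing over $c$ shows that the absolute mass of $\nu$ away from solutions is $O_M(\eta)$. Let $\lambda$ be the mass of $\nu$ at the solution, or zero if there is none. Then (8) gives $\|v-u-\lambda e\|=O_M(\eta)R^b$. For large $q$ this is at most $\zeta\|v\|$. ∎

Write $\|v\|_\alpha^\alpha=\sum_i|v_i|^\alpha$. Call $v\ne0$ *$\alpha$-spread* if the entries with $|v_i|^\alpha\le\pi\|v\|_\alpha^\alpha$ contribute at least half of $\|v\|_\alpha^\alpha$.

**Lemma 5.** *(i) Let $\alpha=1+1/p$, where $p=10(a+1)M^2$. If $v\in V$ is not a multiple of $e$, then the vector $v^\circ$, obtained by setting its coordinates in $T$ to zero, is nonzero and $\alpha$-spread.*

*(ii) Fix $\alpha\in(0,1)$. If the instance has exactly one solution, then every nonzero $v\in V_0$ is $\alpha$-spread.*

*Proof.* (i) Adding a multiple of $e$ does not change $v^\circ$. We may therefore assume that $v$ has the least norm in $v+\mathbb Re$, and that $\|v\|=1$. In (6) we then have $\|z+u\|\ge1$. Hence $\|v^\circ\|\ge1-\zeta-t/K\ge1/2$. By Hölder's inequality and (5),

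$$\|v^\circ\|_\alpha^\alpha\ge\tfrac14N^{1-\alpha}\ge\tfrac14\zeta^{1/2}.$$

An entry with $|v_i^\circ|>2/K$ satisfies $|v_i^\circ|\le2|z_i|$. Such entries contribute at most $(2\zeta)^\alpha\le\frac12\|v^\circ\|_\alpha^\alpha$. Every other entry satisfies $|v_i^\circ|^\alpha\le2/K\le\pi\zeta^{1/2}/4$.

(ii) Let $\|v\|=1$. Summing the coordinates in (6) gives $|\lambda|t\le\|z\|+\|u\|$. Thus $1\le2\|z\|+2\|u\|$, and so $\|u\|\ge1/3$. Since $|u_i|\le\min(|v_i|,1/K)$, we get $\|v\|_\alpha^\alpha\ge K^{1-\alpha}/3$.

At most $K/q$ entries exceed $q/K$ in absolute value. By Hölder's inequality they contribute at most $(K/q)^{1-\alpha}\le\frac12\|v\|_\alpha^\alpha$. Every other entry satisfies $|v_i|^\alpha\le(q/K)^\alpha\le\pi K^{1-\alpha}/3$. ∎

The last lemma uses a sparse, discrete version of stable random projections (compare Indyk 2006). Let $\alpha=1\pm1/p$ for an integer $p\ge2$. Let $\xi\in\mathbb Z^N$ have independent symmetric coordinates with

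$$P(|\xi_i|=2^{ps})=\pi2^{-\alpha ps}\qquad\text{for integers }s\ge0\text{ with }2^{ps}\le N^3,$$

and $\xi_i=0$ otherwise. These probabilities are dyadic, so $\xi$ can be sampled exactly. Also $P(\xi_i\ne0)\le2\pi$.

**Lemma 6.** *Let $1/2\le r<\alpha$. Let $\mathcal U\subset\mathbb R^N$ be a subspace whose nonzero vectors are all $\alpha$-spread. Let $\xi^{(1)},\dots,\xi^{(n)}$ be independent copies of $\xi$, with $n\ge N^{15}$. There is a constant $\kappa$, depending only on $\alpha$ and $r$, for which the following holds with probability at least $0.99$. For every matrix $B$ whose columns are a basis of $\mathcal U$, the design with rows $B'\xi^{(i)}$ has full rank and satisfies $(I_2)$.*

*Proof.* For nonzero $v\in\mathcal U$, put $\sigma(v)=\pi^{1/\alpha}\|v\|_\alpha$. We first find positive constants $c_1,C_1$, depending only on $\alpha$ and $r$, such that

$$E|v'\xi|^r\le C_1\sigma(v)^r,\qquad E|v'\xi|^{r/2}\ge c_1\sigma(v)^{r/2}. \tag{9}$$

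Scale so that $\sigma(v)=1$, and put $Z_i=v_i\xi_i$. Then $\sum_iP(|Z_i|>s)\le2s^{-\alpha}$ for all $s>0$. By symmetry,

$$E\Big|\sum_iZ_i\Big|^r\le E\Big(\sum_iZ_i^2\Big)^{r/2}\le\Big(\sum_iEZ_i^21_{\{|Z_i|\le1\}}\Big)^{r/2}+\sum_iE|Z_i|^r1_{\{|Z_i|>1\}}.$$

The right side is at most $\{4/(2-\alpha)\}^{r/2}+2\alpha/(\alpha-r)$. This is the first bound in (9).

If $2^pN^{-3}\le|v_i|\le1$, then $P(|Z_i|\ge1)\ge2^{-\alpha p}\pi|v_i|^\alpha$. Since $v$ is spread, the entries with $|v_i|\le1$ contribute at least $1/2$ to $\sum_i\pi|v_i|^\alpha$. For large $N$, those below $2^pN^{-3}$ contribute at most $1/4$. Lévy's inequality now gives

$$P(|v'\xi|\ge1)\ge\tfrac12P\big(\max_i|Z_i|\ge1\big)\ge\tfrac12\big(1-\exp(-2^{-\alpha p}/4)\big).$$

This gives the second bound.

Now normalize by $\|v\|=1$, and let $s\in\{r,r/2\}$, so that $1/4\le s<\alpha\le3/2$. Then $|v'\xi|^s\le N^{9/2}$ and $\sigma(v)^s\ge N^{-3/2}$.

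Take an $N^{-11}$-net of this unit sphere of $\mathcal U$, with at most $(3N^{11})^N$ points. Moving to the nearest net point changes $|v'\xi|^s$ by at most $N^{-2}$. At a net point, Hoeffding's inequality shows that the sample mean of $|v'\xi|^s$ is within $N^{-2}$ of its expectation, except with probability $2\exp(-2nN^{-13})$.

By a union bound, with probability at least $0.99$, all sample means are within $3N^{-2}$ of their expectations. So (9) holds for the sample means, with constants $2C_1$ and $c_1/2$. This gives full rank and $(I_2)$. ∎

### Proofs of the Theorems

**Proof of Theorem 1.** Any $k$ largest entries of a vector carry at least a fraction $k/n$ of its norm. Hence $(I_1)$ forces $\lfloor\delta n\rfloor\le n/9$, and the size condition in Lemma 1 holds for the set of replaced rows.

(a) Apply Lemma 1 with $Z=X$.

(b) By $(I_1)$, the unreplaced rows carry at least $\frac89\|X\theta\|$. They therefore satisfy (4), so a suitable set $I$ exists. For any such $I$, apply Lemma 1 with $Z=W\tilde X$. With $\theta=\hat\beta_W-\beta_0$, it gives $\sum_{i\in I}|\tilde x_i'\theta|\le22\|\varepsilon\|$. The unreplaced rows in $I$ omit at most $\delta n$ rows of $X$. So $\frac89\|X\theta\|\le22\|\varepsilon\|$, which implies (3).

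(c) By $(I_1)$, every nonzero $X\theta$ has more than $\delta n$ nonzero entries. Hence $\tilde X\theta$ has more than $\delta n/2$ nonzero entries whenever $\theta\ne0$.

Each halving multiplies $\det(\tilde X'W^2\tilde X)$ by $1-\frac34h_{ii}\le\exp\{-3d/(\delta n)\}$. After $s$ halvings, fewer than $\delta n/2$ rows have been halved more than $2s/(\delta n)$ times. The remaining rows span $\mathbb R^d$. Let $D_0$ be the smallest nonzero squared $d\times d$ minor of $\tilde X$. The Cauchy–Binet formula gives

$$4^{-2sd/(\delta n)}D_0\le\exp\{-3sd/(\delta n)\}\det(\tilde X'\tilde X).$$

Since $3>2\log4$, the number $s$ is bounded by a polynomial in the input length.

At termination, every $z=W\tilde X\theta$ satisfies

$$\max_iz_i^2\le\frac{4d}{\delta n}\sum_iz_i^2\le\frac{4d}{\delta n}\|z\|\max_i|z_i|.$$

So any $\delta n/(32d)$ rows carry at most $\|z\|/8$. Lemma 1, with $\varepsilon=0$, gives $\hat\beta_W=\beta_0$. ∎

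**Proof of Theorem 2.** Let $a=\lceil13/\gamma\rceil$. The integer $M$ is chosen at the end of the proof, in terms of $a$, $\omega$ and $C$ only. Take $p$ and $\alpha$ from Lemma 5(i), and put $r=1+1/(2p)$. Take $\kappa$ from Lemma 6, and a positive rational $\delta\le(9\kappa)^{-r/(r-1)}$.

Suppose that an algorithm of the stated kind exists. We use it to detect $M$-cliques. Pad the graph to $q=2^\ell$ vertices, and let each pair of blocks allow exactly the edges. Repeat the following round $q$ times.

*Isolation.* We use the device of Valiant and Vazirani (1986), one block at a time. For each block, choose $s$ uniformly from $\{1,\dots,\ell+1\}$. Retain each value of the block independently with probability $2^{-s}$, and disallow the others.

If $k\ge1$ values of the block occur in surviving solutions, then some $s$ has $k2^{-s}\in(1/4,1/2]$. For that $s$, exactly one of these values is retained with probability at least $1/8$. So if the graph has an $M$-clique, exactly one solution remains with probability at least $\{8(\ell+1)\}^{-M}$.

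*The sample.* Construct $V$. If no element of $V$ has coordinate sum $t$, end the round. Otherwise use Gaussian elimination to write

$$\Big\{v\in V:\sum_iv_i=t\Big\}=\{B\beta-v_0:\beta\in\mathbb R^d\}.$$

Here the columns of $B$ are a basis of $V_0$, and $\beta$ consists of $d$ of the coordinates of $v$. Put $n=d^\omega$, which is at least $N^{15}$ by (5). Draw $\xi^{(1)},\dots,\xi^{(n)}$ and run the algorithm on

$$\tilde x_i=B'\xi^{(i)},\qquad\tilde y_i=v_0'\xi^{(i)}. \tag{10}$$

Let $\beta$ be the indicator vector of the returned set. Accept if $B\beta-v_0\in\{0,1\}^N$.

*Graphs without a clique.* Here $e=0$. An accepted vector would lie in $V$ and have exactly $t$ ones. In (6) it would have $\|z\|=(1-t/K)\|v\|>\zeta\|v\|$, contrary to Lemma 4. So we never accept.

*Rounds with exactly one solution.* Here $e=B\beta_0-v_0$ for some $\beta_0\in\{0,1\}^d$ with at most $t\le q\le d^\gamma$ ones. Let $B^\circ$ be $B$ with its rows in $T$ set to zero. Define the clean sample by

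$$x_i=(B^\circ)'\xi^{(i)},\qquad y_i=x_i'\beta_0.$$

No nonzero vector of $V_0$ is a multiple of $e$. By Lemma 5(i), the matrix $B^\circ$ has rank $d$, and the nonzero vectors in its range are $\alpha$-spread. By Lemma 6, with probability at least $0.99$, the clean design has rank $d$ and satisfies $(I_2)$, and hence $(I_1)$.

By (10), $\tilde y_i=\tilde x_i'\beta_0-e'\xi^{(i)}$. So $(\tilde x_i,\tilde y_i)=(x_i,y_i)$ whenever $\xi^{(i)}$ vanishes on $T$. This fails with probability at most $2\pi t\le2q^{11-a}$. By Markov's inequality, with probability at least $0.99$, the number of replaced observations is at most

$$200\,nq^{11-a}\le nq^{12-a}\le nd^{-1+\gamma}.$$

The last step uses $d\le q^{a+1}$ and $\gamma(a+1)\ge13$. The round therefore accepts with probability greater than $1/2$.

*Conclusion.* If the graph has an $M$-clique, then some round accepts with probability tending to one as $q\to\infty$. The group $G$ is never listed, and we have $N\le q^{a+1}$ and $|\xi_i|\le N^3$. The total time is therefore $O_M(q^{C'})$, where $C'$ depends only on $a$, $\omega$ and $C$.

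Choose $M$ by applying $(H)$ to $C'$. We may take $M\ge a+2$, since adding universal vertices reduces each clique size to any larger one. This gives a contradiction. ∎

**Proof of Theorem 3.** Choose $p$ with $\alpha=1-1/p>r$, and take $\kappa$ from Lemma 6. Thus $\kappa$ depends only on $r$. Given $\gamma$, $\omega$ and a polynomial-time algorithm, run the preceding reduction with this $\alpha$.

In a round with exactly one solution, take the clean sample to be $x_i=\tilde x_i$ and $y_i=x_i'\beta_0$. By Lemmas 5(ii) and 6, its design has full rank and satisfies $(I_2)$ with probability at least $0.99$. Only responses are replaced, and only in rows where $\xi^{(i)}$ does not vanish on $T$. The rest of the argument is unchanged. ∎

**Proof of Theorem 4.** Suppose that such an algorithm exists. Use the parameters of the proof of Theorem 2, with $\gamma/2$ in place of $\gamma$, and omit the isolation step. Let the columns of $B$ be a basis of $V$. Put $d=\dim V$ and $n=d^{20}$, and let $X$ have rows $B'\xi^{(i)}$.

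If the graph has no $M$-clique, then $T$ is empty. By Lemmas 5(i) and 6, with probability at least $0.99$, the design has full rank and is $\delta$-balanced. Theorem 1(a) then gives $m^*(X)>\delta n$.

If the graph has an $M$-clique, the vector of any solution equals $B\theta$ for some $\theta\ne0$. With probability at least $0.99$, the vector $X\theta$ has at most $nd^{-1+\gamma/2}$ nonzero entries. Adding $X\theta$ to the responses makes $\beta_0+\theta$ fit exactly. Hence either $X$ is rank deficient, or $m^*(X)\le nd^{-1+\gamma/2}$. In the second case a correct output is at most $nd^{-\gamma/2}<\delta n$.

Declare that a clique exists if $X$ is rank deficient or the output is below $\delta n$. A constant number of repetitions decides the clique problem in time $O_M(q^{C'})$, with $C'$ independent of $M$. This contradicts $(H)$. ∎
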